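# Adam⁺ by One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam⁺ is a stochastic method that averages gradients taken at extrapolated points and divides its step by the square root of the norm of this average. The main theorem of Liu, Zhang, Orabona and Yang (2020) bounds its mean squared gradient by the accumulated norm of the averages. We prove this theorem by summing a single inequality for the estimation error, with no auxiliary sequences, no imported lemmas and no descent argument along the iterates. The leading coefficient is printed as $1$ in the original statement, while the original proof gives $8$. We obtain $1.02$ under weaker conditions, and show by example that $1$ is false. One further lemma gives both companion theorems on worst-case rates. It also shows that Adam⁺ itself has complexity $O(\epsilon^{-3.5})$ with one sample per iteration.

## 1 Introduction

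Moving averages and adaptive step sizes, as combined in Adam (Kingma & Ba, 2014), are standard tools for training neural networks. Liu et al. (2020) proposed Adam⁺ as a method of this kind in which averaging has a provable benefit. It addresses the problem

$$\min_{w\in\mathbb R^d}F(w),$$

where $F$ is smooth, possibly nonconvex, and observed through stochastic gradients. Their main result, Theorem 1, is a data-dependent bound in terms of $\sum_t\|z_t\|$, where $z_t$ is the moving average. Their Theorems 2 and 3 give worst-case rates. We keep this numbering.

Three things make the existing proofs laborious. First, the error $e_t=z_t-\nabla F(w_t)$ is controlled through three weighted sums over the whole history, using two lemmas of Wang et al. (2017). Second, this estimate is coupled to a descent inequality for $F$, which must be divided by a random step size. Third, each worst-case rate has its own argument.

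The first difficulty has a known remedy, the one-step recursion of Cutkosky & Mehta (2020). The coupling with descent, however, is also present in their analysis and in the later analyses of related methods by Guo et al. (2021) and He (2024). We know of no other proof of the data-dependent bound itself.

Our main observation is that the error recursion alone implies the theorem. Up to noise, one iteration lowers $\mathbb E\|e_t\|^2$ by at least a fixed multiple of the expectation of

$$\|e_t\|^2-\|z_t\|^2=\|\nabla F(w_t)\|^2-2\langle\nabla F(w_t),z_t\rangle. \tag{1}$$

If $\|\nabla F\|\le G$, the right side is at least $\|\nabla F(w_t)\|^2-2G\|z_t\|$. These are the two quantities that the theorem compares, so it only remains to sum over $t$. Table 1 lists what this saves, and Appendix F discusses the sources of the techniques.

**Table 1:** Ingredients of proofs of the main theorem. An "absorption" bounds a quantity by a fraction of itself plus other terms, and then rearranges.

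| Proof | Auxiliary sequences | Descent along the iterates | Absorptions | Leading coefficient |
|---|---|---|---|---|
| Liu et al. (2020) | 3 | Yes | 2 | 8 |
| The same, with the Cutkosky–Mehta recursion substituted | 0 | Yes | 2 | 8 |
| This paper | 0 | No | 0 | 1.02 |

The paper makes three contributions.

- We give a short, self-contained proof of the main theorem. Appendices A and B contain all of it.
- We show that the coefficient $1$ in the printed statement cannot be attained. Our bound implies the one that the original proof establishes, and it implies the printed one once that coefficient is raised by 2%.
- We derive both worst-case theorems from one lemma. For Adam⁺ itself, this improves the complexity to $O(\epsilon^{-3.5})$ without mini-batches. Liu et al. obtained $O(\epsilon^{-4.5})$ without them and $O(\epsilon^{-3.625})$ with them.

## 2 Algorithm and Theoretical Analysis

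> **Algorithm 1: Adam⁺** (Liu et al., 2020)
>
> **Input:** $\alpha>0$, $a\ge1$, $\beta\in(0,1]$, $\epsilon_0\ge0$, a point $w_0$, and stochastic gradients $g_t$.
>
> Set $z_0=g_0(w_0)$. For $t=0,\dots,T$:
>
> 1. $\eta_t=\alpha\beta^a/\max(\|z_t\|^{1/2},\epsilon_0)$
> 2. $w_{t+1}=w_t-\eta_tz_t$
> 3. $\widehat w_{t+1}=(1-1/\beta)w_t+w_{t+1}/\beta$
> 4. $z_{t+1}=(1-\beta)z_t+\beta g_{t+1}(\widehat w_{t+1})$

The step $\eta_tz_t$ is taken to be zero when $z_t=0$. Throughout, we write

$$v_t=-\frac{\eta_tz_t}{\beta},\qquad e_t=z_t-\nabla F(w_t),\qquad \xi_{t+1}=g_{t+1}(\widehat w_{t+1})-\nabla F(\widehat w_{t+1}).$$

Thus the method queries the point $\widehat w_{t+1}=w_t+v_t$ and moves to $w_{t+1}=w_t+\beta v_t$. Every step size in this paper is a nonnegative function of $z_t$ satisfying

$$\|v_t\|\le\gamma\|z_t\|^{1/2} \tag{2}$$

for some constant $\gamma>0$. In Algorithm 1 with $a=1$, we can take $\gamma=\alpha$.

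### 2.1 Variance Reduction and Data-Dependent Convergence

We work in the setting of Liu et al. (2020).

**Assumption 1.**

1. $\nabla F$ is $L$-Lipschitz.
2. Given the past, $g_t(x)$ has mean $\nabla F(x)$ and variance at most $\sigma^2$.
3. $\nabla^2F$ is $L_H$-Lipschitz in operator norm.
4. $F(w_0)-\inf F\le\Delta$.

**Assumption 2.** $\mathbb E\|e_0\|^2\le\sigma_0^2$, and $\mathbb E\|\xi_t\|^2\le\sigma_m^2$ for $t\ge1$.

**Remark.** An initial batch of size $T_0$ and later batches of size $m$ give $\sigma_0^2=\sigma^2/T_0$ and $\sigma_m^2=\sigma^2/m$. Liu et al. write the second bound at $w_t$ but use it at the query point $\widehat w_t$, as we do. By (2) and induction, $w_t$, $z_t$ and $e_t$ have finite second moments.

The first lemma is the recursion of Cutkosky & Mehta (2020), for which Appendix A gives a direct proof.

**Lemma 1.** *Under Assumptions 1 and 2, for any step size as in (2),*

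$$e_{t+1}=(1-\beta)e_t+\beta r_t+\beta\xi_{t+1},\qquad \|r_t\|\le\tfrac12L_H\|v_t\|^2, \tag{3}$$

*where $r_t$ is determined before $g_{t+1}$ is sampled. Consequently,*

$$\mathbb E\|e_{t+1}\|^2\le(1-\beta)\,\mathbb E\|e_t\|^2+\beta\,\mathbb E\|r_t\|^2+\beta^2\sigma_m^2. \tag{4}$$

**Remark.** Lemma 1 of Liu et al. asserts the existence of majorants $\delta_t\ge\|e_t\|$ obeying a recursion with a constant $C=1944$. By (4), one may take $\delta_t=\|e_t\|$ and $C=1/4$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\|\nabla F\|\le G$ everywhere. Run Algorithm 1 with $a=1$, $L_H\alpha^2\le1/50$ and any $\epsilon_0\ge0$. Then, for all $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\le\frac{1.02\,G}{T}\,\mathbb E\sum_{t=1}^T\|z_t\|+\frac{\|\nabla F(w_0)\|^2}{T}+\frac{15\sigma_0^2}{\beta T}+30\beta\sigma_m^2. \tag{5}$$

*If also $\alpha\le1/(4L)$, then the following holds with $\lambda=1.02$:*

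$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\le\frac{\lambda G}{T}\,\mathbb E\sum_{t=1}^T\|z_t\|+\frac{\Delta}{\alpha T}+\frac{18\sigma_0^2}{\beta T}+30\beta\sigma_m^2. \tag{6}$$

*For batch sizes $T_0,m$ and $\beta=T^{-b}$ with $0\le b\le1$, the last two terms of (6) are $18\sigma^2/(T^{1-b}T_0)$ and $30\sigma^2/(mT^b)$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with $a=1$, $\epsilon_0=0$ and $L_H\alpha^2\le1/2$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\left[\|\nabla F(w_t)\|^{3/2}+\|e_t\|^{3/2}\right]=O\!\left(\frac1{\beta T}+\beta^{3/4}\right),$$

*with a constant depending only on $\alpha,L,\Delta,\sigma_0,\sigma_m$. The left side is therefore at most $\epsilon^{3/2}$ after $T=O(\epsilon^{-4.5})$ iterations if $\beta=T^{-2/3}$, and after $T=O(\epsilon^{-3.5})$ iterations if $\beta=T^{-4/7}$.*

**Remarks.**

- The original Theorem 1 assumes $a=1$, $\epsilon_0=\beta$, $\alpha\le1/(4L)$ and $L_H^2\alpha^4\le1/(36\cdot1944)$. The last condition gives $L_H\alpha^2<1/264$, so our theorem covers all these parameters.
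- Its conclusion is printed as (6) with $\lambda=1$, and the last line of its proof has $\lambda=8$. Appendix E disproves $\lambda=1$. The discrepancy does not affect any rate deduced from the theorem.
- The original Theorem 2 is the case $\beta=T^{-2/3}$, with $\delta_t=\|e_t\|$. Its condition $640\alpha^3L_H^{3/2}\le1/120$ implies ours.

### 2.2 The Power-Normalized Variant: Fast Convergence with Mini-batches

Liu et al. reach complexity $O(\epsilon^{-3.5})$ by changing the exponent in the step size and using large batches. The modified step size still satisfies (2), so the analysis behind Theorem 2 applies to it.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\sigma_0^2=\sigma^2/T_0$ and $\sigma_m^2=\sigma^2/m$. Run Algorithm 1 with*

$$\eta_t=\frac{\alpha\beta^{4/3}}{\max(\|z_t\|^{2/3},\,2\beta^{4/3})},\qquad L_H\alpha^2\le\frac12.$$

*Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run. If $T\ge\beta^{-4}$, $m\ge\beta^{-3}$ and $T_0\ge1$, then*

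$$\mathbb E\|\nabla F(w_\tau)\|\le K\beta^2,\qquad K=2+48\left(\Delta/\alpha+2\sigma^{3/2}+(L\alpha)^3\right).$$

*For $0<\epsilon\le1$, the choices $\beta=(\epsilon/K)^{1/2}$, $T=\lceil\beta^{-4}\rceil$, $m=\lceil\beta^{-3}\rceil$ and $T_0=\lceil1/\beta\rceil$ thus give $\mathbb E\|\nabla F(w_\tau)\|\le\epsilon$ with $O(\epsilon^{-3.5})$ samples.*

**Remark.** This contains the original Theorem 3, whose condition $1944L_H^2\alpha^4\le1/14$ implies ours. The gradient bound, the condition $\alpha\le1/L$ and the large initial batch are not needed.

## 3 Conclusion

The data-dependent bound for Adam⁺ follows from summing the error recursion of its moving average. Descent of the objective is needed only for the worst-case rates. There, condition (2) allows a single argument for the different step sizes, and the square-root normalization already achieves $O(\epsilon^{-3.5})$.

## References

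S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.

E. M. Chayti, N. Doikov and M. Jaggi. Improving stochastic cubic Newton with momentum. *AISTATS*, 2025.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. arXiv:2002.03305, 2020.

Z. Guo, Y. Xu, W. Yin, R. Jin and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.

C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488, 2024.

W.-J. Jang and S.-H. Lee. Accelerating LMO-based optimization via implicit gradient transport. arXiv:2605.05577, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

M. Liu, W. Zhang, F. Orabona and T. Yang. Adam⁺: A stochastic method with adaptive variance reduction. arXiv:2011.11985, 2020.

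Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

M. Wang, E. X. Fang and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.

## A Proof of Lemma 1

*Proof.* The update of $z_t$ gives the identity in (3) with

$$
\begin{aligned}
r_t&=\big[\nabla F(w_t+v_t)-\nabla F(w_t)\big]-\frac1\beta\big[\nabla F(w_t+\beta v_t)-\nabla F(w_t)\big]\\
&=\int_0^1\big[\nabla^2F(w_t+sv_t)-\nabla^2F(w_t+s\beta v_t)\big]v_t\,ds.
\end{aligned}
$$

The integrand has norm at most $sL_H\|v_t\|^2$, which proves (3). Since $\xi_{t+1}$ has mean zero given the past,

$$\mathbb E\|e_{t+1}\|^2=\mathbb E\|(1-\beta)e_t+\beta r_t\|^2+\beta^2\,\mathbb E\|\xi_{t+1}\|^2.$$

Convexity of $\|\cdot\|^2$ now gives (4). ∎

## B Proof of Theorem 1

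*Proof.* Put $\theta=10^{-4}$ and $Q_t=\|e_t\|^2-\theta\|z_t\|^2$. By (2) and (3), $\|r_t\|\le\frac12L_H\alpha^2\|z_t\|\le\sqrt\theta\,\|z_t\|$. Hence (4) gives

$$\beta\,\mathbb EQ_t\le\mathbb E\|e_t\|^2-\mathbb E\|e_{t+1}\|^2+\beta^2\sigma_m^2.$$

Since $z_0$ is unbiased, $\mathbb EQ_0\ge\theta\,\mathbb E[\|e_0\|^2-\|z_0\|^2]=-\theta\|\nabla F(w_0)\|^2$. Summing over $t=0,\dots,T$ and using $T+1\le2T$, we get

$$\sum_{t=1}^T\mathbb EQ_t\le\theta\|\nabla F(w_0)\|^2+\frac{\sigma_0^2}{\beta}+2T\beta\sigma_m^2. \tag{7}$$

Write $h=\nabla F(w_t)$. Expanding $\|e_t\|^2=\|z_t-h\|^2$ gives

$$15Q_t+1.02\langle h,z_t\rangle-\|h\|^2=14\|h\|^2-2(14.49)\langle h,z_t\rangle+14.9985\|z_t\|^2\ge0,$$

because $14.49^2<209.97<14\cdot14.9985$. Thus $\|\nabla F(w_t)\|^2\le1.02\,G\|z_t\|+15Q_t$, and (7) proves (5).

To obtain (6), note that $\inf F\le F(w_0-\nabla F(w_0)/L)\le F(w_0)-\|\nabla F(w_0)\|^2/(2L)$. So $\|\nabla F(w_0)\|^2\le2L\Delta\le\Delta/\alpha$ when $\alpha\le1/(4L)$. The mini-batch form follows by substitution. ∎

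**Remark.** The decimals serve only to bring the coefficient close to $1$. With $\theta=1$, inequality (7) holds whenever $L_H\alpha^2\le2$, and identity (1) immediately gives the theorem with coefficient $2$.

## C Proof of Theorem 2

Both worst-case theorems rest on the following lemma.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let the step size satisfy (2) with $L_H\gamma^2\le1/2$. Put $y_t=\|v_t\|\|z_t\|/\gamma$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\left[y_t+\|e_t\|^{3/2}\right]\le24R,\qquad R=\frac{\Delta}{\gamma\beta T}+\frac{\sigma_0^{3/2}}{\beta T}+(\beta\sigma_m^2)^{3/4}+(L\gamma\beta)^3.$$

*Proof.* Let $Y=\sum_{t=0}^T\mathbb Ey_t$ and $D=\sum_{t=0}^T\mathbb E\|e_t\|^{3/2}$. Both are finite, and we bound each in terms of the other. Condition (2) gives $\|v_t\|^3\le\gamma^2\|v_t\|\|z_t\|=\gamma^3y_t$.

Since $v_t$ points opposite to $z_t$, we have $\langle\nabla F(w_t),v_t\rangle\le-\gamma y_t+\|v_t\|\|e_t\|$. Smoothness, followed by two uses of Young's inequality $pq\le\frac13p^3+\frac23q^{3/2}$, yields

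$$
\begin{aligned}
\frac{F(w_{t+1})-F(w_t)}{\gamma\beta}&\le-y_t+y_t^{1/3}\|e_t\|+\tfrac12(L\gamma\beta)\,y_t^{2/3}\\
&\le-\tfrac13y_t+\tfrac23\|e_t\|^{3/2}+\tfrac16(L\gamma\beta)^3.
\end{aligned}
$$

Summing over $t=0,\dots,T$ gives

$$Y\le2D+A,\qquad A=\frac{3\Delta}{\gamma\beta}+T(L\gamma\beta)^3. \tag{8}$$

Next use (3) to write $e_t=b_t+n_t$, where $b_0=e_0$, $n_0=0$, and

$$b_{t+1}=(1-\beta)b_t+\beta r_t,\qquad n_{t+1}=(1-\beta)n_t+\beta\xi_{t+1}.$$

From $\mathbb E\|n_{t+1}\|^2\le(1-\beta)^2\mathbb E\|n_t\|^2+\beta^2\sigma_m^2$, induction gives $\mathbb E\|n_t\|^2\le\beta\sigma_m^2$. Also $\|r_t\|\le\frac12L_H\gamma^2y_t^{2/3}\le\frac14y_t^{2/3}$, so convexity gives

$$\|b_{t+1}\|^{3/2}\le(1-\beta)\|b_t\|^{3/2}+\beta y_t/8.$$

Summing shows that $\sum_{t=0}^T\mathbb E\|b_t\|^{3/2}\le\sigma_0^{3/2}/\beta+Y/8$. By $\|e_t\|^{3/2}\le2\|b_t\|^{3/2}+2\|n_t\|^{3/2}$ and Jensen's inequality,

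$$D\le\frac Y4+B,\qquad B=\frac{2\sigma_0^{3/2}}{\beta}+4T(\beta\sigma_m^2)^{3/4}. \tag{9}$$

Together, (8) and (9) give $Y\le2A+4B$ and $D\le A/2+2B$. Hence $Y+D\le\frac52A+6B\le24TR$. ∎

*Proof of Theorem 2.* Here (2) is an equality with $\gamma=\alpha$, so $y_t=\|z_t\|^{3/2}$. Since $\|\nabla F(w_t)\|^{3/2}\le2y_t+2\|e_t\|^{3/2}$, the average in the theorem is at most $72R=O(1/(\beta T)+\beta^{3/4})$. This is $O(T^{-1/3})$ for $\beta=T^{-2/3}$ and $O(T^{-3/7})$ for $\beta=T^{-4/7}$. The two iteration counts follow. ∎

## D Proof of Theorem 3

*Proof.* A maximum dominates every weighted geometric mean, so

$$\max(\|z_t\|^{2/3},2\beta^{4/3})\ge(\|z_t\|^{2/3})^{3/4}(\beta^{4/3})^{1/4}=\beta^{1/3}\|z_t\|^{1/2}.$$

Thus (2) holds with $\gamma=\alpha$, and Lemma 2 applies. The conditions on $T$, $m$ and $T_0$ give

$$R\le\left(\Delta/\alpha+2\sigma^{3/2}+(L\alpha)^3\right)\beta^3.$$

Whenever $\|z_t\|\ge\beta^2$, we have

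$$\frac{\|v_t\|}{\alpha}=\min\left((\beta\|z_t\|)^{1/3},\frac{\|z_t\|}{2\beta}\right)\ge\frac\beta2.$$

Hence $\|z_t\|\le\beta^2+2y_t/\beta$ in all cases. Comparing $\|e_t\|$ with the same threshold gives $\|e_t\|\le\beta^2+\|e_t\|^{3/2}/\beta$. Adding these bounds and averaging,

$$\mathbb E\|\nabla F(w_\tau)\|\le2\beta^2+\frac{48R}{\beta}\le K\beta^2.$$

With the stated choices, the number of samples is $T_0+m(T+1)=O(\beta^{-7})=O(\epsilon^{-3.5})$. ∎

## E The Leading Coefficient Cannot Be One

This appendix is not used in the proofs above. In the example, the iterates stay where the slope is largest, while the extrapolated queries reach a flatter region.

**Proposition 1.** *There is an instance satisfying every hypothesis of Theorem 1 of Liu et al. (2020) for which (6) fails with $\lambda=1$.*

*Proof.* In dimension one, let

$$f(x)=\exp\left(-\max(x,0)^2\right),\qquad F(w)=\int_w^\infty f(x)\,dx,\qquad \alpha=\frac1{25},\qquad w_0=-\alpha.$$

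We have $0<f\le1$ and $|f'|\le1$, and $f'$ is $2$-Lipschitz. Also $F(w_0)-\inf F=\alpha+\sqrt\pi/2<1$. So we may take $G=L=\Delta=1$ and $L_H=2$. Then $\alpha\le1/(4L)$ and $L_H^2\alpha^4\le1/(36\cdot1944)$.

Let $T$ be a multiple of $3$, and set $a=1$ and $\beta=\epsilon_0=1/T$. Use exact gradients, for which $\sigma^2=\sigma_0^2=\sigma_m^2=1/T$ are valid variance bounds.

The number $u_t=-z_t$ is an average of values of $f$, so $0<u_t\le1$ and $0\le v_t\le\alpha$. For $t\le T$, it follows that $w_t\le0$ and $\widehat w_{t+1}\le\alpha$. In particular, the left side of (6) equals $1$.

These bounds also give $u_t\ge f(\alpha)>0.81$, and hence $v_t=\alpha\sqrt{u_t}\ge0.9\alpha$. For $T/3\le t\le T$,

$$\widehat w_{t+1}=w_t+v_t\ge-\alpha+0.3\alpha+0.9\alpha=\alpha/5.$$

Put $c=1-f(\alpha/5)>0$, which does not depend on $T$. For these $t$ we have $1-u_{t+1}\ge(1-\beta)(1-u_t)+\beta c$. Therefore, for $2T/3\le t\le T$,

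$$1-u_t\ge c\left(1-(1-1/T)^{T/3}\right)\ge c\left(1-\exp(-1/3)\right)\ge c/4.$$

With $\lambda=1$, the right side of (6) is thus at most

$$1-\frac c{12}+\frac{25}{T}+\frac{18}{T}+\frac{30}{T^2},$$

which is less than $1$ for large $T$. ∎

## F Related Work

**Adaptive Gradient Methods.** The algorithm, the assumptions and the original forms of Theorems 1–3 are due to Liu et al. (2020). Guo et al. (2021) give a short $O(\epsilon^{-4})$ analysis of Adam-type methods. It covers the Adam⁺ scaling, without extrapolation and with bounded stochastic gradients. They use the polarization identity (1) inside the descent inequality, where it supplies a negative term that cancels the drift of the error. We apply it to the error recursion directly.

**Variance Reduction by Extrapolation.** Extrapolated averaging appears in Wang et al. (2017) and, as implicit gradient transport, in Arnold et al. (2019). The closest analysis to ours is that of Cutkosky & Mehta (2020). Recursion (3), the separation of noise from bias and the choice $\beta\asymp T^{-4/7}$ all come from their $O(\epsilon^{-3.5})$ result for fully normalized steps. He (2024) uses mean-square recursions like (4) for normalized methods with several extrapolations. Jang & Lee (2026) extend gradient transport to steps given by linear minimization oracles.

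**Other Related Work.** The exponents $3$ and $3/2$ in Lemma 2 are familiar from cubic regularization (Nesterov & Polyak, 2006). Chayti et al. (2025) combine them with transported momentum in a stochastic Newton method, and estimate (9) is of the same type as their bound on the gradient error. Condition (2) is what lets this technique apply to the first-order steps of Adam⁺.
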